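# The Price of Spoiler-Proofness in Approval Party Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

A party is a spoiler if its withdrawal lowers the seat share of another party. When every voter picks one party, exact proportionality is the natural way to rule spoilers out. We show that with approval ballots the two goals conflict, and we determine the trade-off between them for divisible payoffs and electorates of unrestricted size.

If the number of parties is unbounded, no spoiler-proof rule guarantees a cohesive group a higher average satisfaction than winner-take-all approval voting does. For a minority, that guarantee is zero. If there are at most $m$ parties and spoilers of impact at most $\varepsilon$ are tolerated, the best guarantee for a minority of fixed relative size is $\exp(-\Theta(\sqrt{\log M}))$, where $M=\min\{m,1/\varepsilon\}$.

We also show that under every rule satisfying average fair share, the withdrawal of an arbitrarily small party can unseat the whole parliament. Finally, every anonymous, neutral, homogeneous, efficient, and spoiler-proof rule gives all seats to the most approved parties.

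## 1 Introduction

Boratyn, Słomczyński, Stolicki, and Szufa [5] carried the notion of a spoiler over to elections whose outcome is a division of seats among parties. They proved that the identity is the only spoiler-proof seats-votes function. In their simulations, more proportional rules had weaker spoilers. Both findings suggest that proportionality is the cure for spoilers.

Their characterizations concern ballots on which one party can be promoted only at the expense of another. Approval ballots are not of this kind, and approval party elections are left open in [5]. This case matters because immunity to spoilers is one of the main arguments for approval voting in single-winner elections. We ask whether that immunity can be kept when minorities must be represented.

### 1.1 Contribution

We measure the representation of a group by the average share of seats that its members approve of. Proportionality asks that a group forming a fraction $\alpha$ of the electorate, and agreeing on some party, obtain at least $\alpha$.

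**First.** With unboundedly many parties and voters, the best guarantee a spoiler-proof rule can give such a group is exactly $\max\{0,2-1/\alpha\}$. Winner-take-all approval voting attains it. The upper bound uses no symmetry, monotonicity, or efficiency axiom.

**Second.** For every fixed $\alpha<1/2$, we find the best guarantee with at most $m$ parties and spoiler impact at most $\varepsilon$, up to an absolute constant factor in the exponent. The rules attaining it are based on random juries. They tolerate far smaller spoilers than those obtained by mixing a proportional rule with winner-take-all voting. The first two results form Theorem 1, our main theorem.

**Third.** Full proportionality, in the form of average fair share, forces spoilers whose impact approaches the largest possible value. This holds even when each voter approves only two parties (Theorem 2).

**Fourth.** Among anonymous, neutral, and homogeneous rules, efficiency and spoiler-proofness single out winner-take-all approval voting, up to ties. For score ballots they single out range voting, even without homogeneity (Theorem 3).

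### 1.2 Related Work

If seat shares are read as probabilities, spoiler-proofness becomes the *regularity* axiom of stochastic choice. Block and Marschak [3] observed that choosing the top element of a random order is regular. For ranked ballots, Pattanaik and Peleg [15] showed that regularity, independence, and ex post Pareto optimality lead essentially to random dictatorship. Like [5], this points towards proportionality.

Approval elections with divisible payoffs were introduced by Bogomolnaia, Moulin, and Stong [4]. Average fair share is due to Aziz, Bogomolnaia, and Moulin [1]. Brill et al. [8] study the version with whole seats, and Gölz and Yaghoubizade [11] relate the axioms of the two models. The best-known obstacles to proportionality in these models concern strategic voters [2, 6, 9]. Here voters are sincere and only the set of parties changes. Brandl and Peters [7] give several characterizations of single-winner approval voting based on consistency across electorates, of which Theorem 3 needs only homogeneity.

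The closest earlier result we know is that of Oh and Peters [14]. They show that in committee elections, justified representation is incompatible with keeping the remaining winners after a resignation, and they construct fractional rules with this monotonicity property. With divisible payoffs, requirements of that strength cause no conflict: letting each voter split $1/n$ of the seats equally among her approved parties is spoiler-proof. Our question is how much satisfaction can be guaranteed once indivisibility is no longer the obstacle.

Three of our tools have precedents. Immorlica, Mahdian, and Mirrokni [12] used symmetric random instances to bound cross-monotonic cost-sharing schemes, of which spoiler-proof rules are formally a special case. Our analysis of juries is a form of dependent random choice [10]. Subsampling to limit the influence of one element is standard in differential privacy [13].

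## 2 Introductory Example

Consider 100 voters and five parties $c,o,e_1,e_2,e_3$. The ballots are
$$4\times\{o,c\},\quad 25\times\{c,e_1\},\quad 23\times\{e_1,e_2\},\quad 23\times\{e_2,e_3\},\quad 25\times\{e_3,c\}.$$
Require that the supporters of each party approve, on average, a share of seats at least as large as their share of the electorate. By Lemma 5 in Appendix B, this determines the outcome both with and without $c$.

| party | approvals | seats | seats without $c$ |
|---|---|---|---|
| $c$ | .54 | .54 | – |
| $e_2$ | .46 | .46 | 0 |
| $e_1$ | .48 | 0 | .48 |
| $e_3$ | .48 | 0 | .48 |
| $o$ | .04 | 0 | .04 |

Party $e_2$ has no supporter in common with $c$ and loses no approvals, yet it loses all its seats. The former supporters of $c$ now need $e_1$ and $e_3$, and these two parties also serve every supporter of $e_2$.

The example relies on exact proportionality. The main question is what happens when a group is promised only a small part of its due.

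## 3 Preliminaries

Let $V=\{1,\dots,n\}$ be the set of voters, and let $P\subset\mathbb N$ be a finite nonempty set of parties. Write $\mu(S)=|S|/n$ for $S\subseteq V$, write $\Delta_P$ for the unit simplex on $P$, and put $x_+=\max\{x,0\}$.

**Definition 1 (Allocation Rule).** A *profile* $\mathbf A=(A_i)_{i\in P}$ lists, for each party $i$, the set $A_i\subseteq V$ of voters who approve it. An *allocation rule* $f$ assigns a payoff vector $f(\mathbf A)\in\Delta_P$ to every profile, for all $n$ and $P$.

Rules that allocate whole seats are a special case. So are randomized rules, through their expected shares. When party $i$ withdraws, all other approvals stay as they were, and we denote the resulting profile by $\mathbf A_{-i}$.

**Definition 2 (Excess Electoral Impact [5]).** For $|P|\ge2$, the *impact* of party $i$ is
$$\lambda_i^f(\mathbf A)=2\sum_{j\ne i}\big(f_j(\mathbf A)-f_j(\mathbf A_{-i})\big)_+\in[0,2].\tag{3.1}$$
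A rule is *$\varepsilon$-spoiler-proof* if this quantity never exceeds $\varepsilon$. It is *spoiler-proof* if it is $0$-spoiler-proof.

In [5], the impact is the $L_1$ distance from $f(\mathbf A_{-i})$ to the set of allocations in which no remaining party gets less than in $f(\mathbf A)$. This equals (3.1). Indeed, every loss must be restored, the same total must be taken from other parties, and the parties that gained have enough to cover it. Note that (3.1) is convex in $f$.

**Definition 3 (Satisfaction).** The utility of voter $v$ from $\mathbf p\in\Delta_P$ is $u_v(\mathbf p)=\sum_{i:v\in A_i}p_i$. The *satisfaction* of a nonempty group $S$ is
$$\operatorname{sat}(S,\mathbf p)=\frac1{|S|}\sum_{v\in S}u_v(\mathbf p)=\sum_{i\in P}p_i\,\frac{|A_i\cap S|}{|S|}.$$
We call $|A_i\cap S|/|S|$ the *overlap* of $i$ with $S$. The group is *cohesive* if $S\subseteq A_i$ for some $i$. A rule satisfies *average fair share* (AFS) [1] if every cohesive group $S$ always has satisfaction at least $\mu(S)$.

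**Definition 4 (Guarantee).** Let $\alpha\in(0,1)$ and $m\in\{1,2,\dots,\infty\}$. The *guarantee* $G_f(\alpha,m)$ is the infimum of $\operatorname{sat}(S,f(\mathbf A))$ over all profiles with at most $m$ parties and any number of voters, and all cohesive $S$ with $\mu(S)\ge\alpha$. For $\varepsilon\in[0,1]$, let
$$\Gamma(\alpha,m,\varepsilon)=\sup\{G_f(\alpha,m): f\text{ is }\varepsilon\text{-spoiler-proof}\}.$$

A rule is *anonymous* if it is invariant under permutations of voters, and *neutral* if it commutes with renamings of parties. It is *homogeneous* if replacing every voter by the same number of copies leaves the outcome unchanged. It is *efficient* if no allocation makes some voter better off and no voter worse off than the chosen one.

## 4 Allocation Rules

**Rule 1 (Approval Voting, AV).** Divide the payoff equally among the parties with the most approvals.

**Rule 2 (Jury Rule $J_r$).** Draw $r$ voters uniformly and independently. Order the parties by their number of approvals among these jurors, counted with multiplicity, and break ties uniformly at random. A party's payoff is the probability that it comes first.

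Both rules are spoiler-proof. Each selects the top of a random order of the parties, and the order for $\mathbf A_{-i}$ is distributed as the restriction of the order for $\mathbf A$. A party other than $i$ that was first therefore remains first.

**Rule 3 (Nash Rule [4]).** Maximize $\prod_v u_v(\mathbf p)$, where the product ranges over voters who approve at least one party. Among the maximizers, choose the one of least Euclidean norm.

The Nash rule satisfies AFS [1]. We recall the argument. Optimality in the direction of party $i$ gives $\sum_{v\in A_i}1/u_v\le n$. For $S\subseteq A_i$, the Cauchy–Schwarz inequality then gives $|S|^2\le n\sum_{v\in S}u_v$.

## 5 Spoiler-Proofness

**Theorem 1.** *Fix $\alpha\in(0,1)$ and let $\kappa=\left|\ln\frac{1-\alpha}{\alpha}\right|$. Then*
$$\Gamma(\alpha,\infty,0)=(2-1/\alpha)_+,$$
*and AV attains this value. Moreover, there is $M_0(\alpha)$ such that the following holds whenever $M=\min\{m,1/\varepsilon\}$ satisfies $M_0(\alpha)\le M<\infty$.*

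*(i) If $\alpha<1/2$, then*
$$e^{-3\sqrt{\kappa\ln M}}\le\Gamma(\alpha,m,\varepsilon)\le e^{-\frac13\sqrt{\kappa\ln M}}.$$

*(ii) If $\alpha=1/2$, then for absolute constants $C_1,C_2>0$,*
$$\frac{C_1}{\ln M}\le\Gamma(\alpha,m,\varepsilon)\le\frac{C_2\ln\ln M}{\ln M}.$$

*(iii) If $\alpha>1/2$, then*
$$2-\frac1\alpha\le\Gamma(\alpha,m,\varepsilon)\le2-\frac1\alpha+e^{-\frac13\sqrt{\kappa\ln M}}.$$

*The lower bounds are achieved by anonymous and neutral rules, which may depend on $\alpha$, $m$, and $\varepsilon$.*

*Sketch of Proof.* For the upper bounds, we arrange the parties in a tree whose root is the party of the group $S$. Each party is indistinguishable from its many children when they run alone, so it gets little in that smaller election. Spoiler-proofness carries this bound over to the full election, and almost all seats go to the leaves. Meanwhile the overlap with $S$ falls along each branch, doubly exponentially when $\alpha<1/2$.

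For the lower bounds, suppose members of $S$ outnumber the other jurors by $s$. For a minority and a suitable jury size, this has probability about $e^{-\kappa s}$. The winner is then approved by at least $s$ random members of $S$, so its overlap is likely to be of order at least $m^{-1/s}$. We choose $s$ to balance these two factors.

To replace $m$ by a power of $1/\varepsilon$, we show that only few parties are hard to substitute. We run the jury on those, and the Nash rule on a sparse random sample of all parties. The full proof is in Appendix A.

**Corollary 1.** *Fix $\alpha<1/2$ and allow any number of parties. As $\gamma\to0$, the infimum of the worst-case impact over rules with $G_f(\alpha,\infty)\ge\gamma$ is*
$$\exp\big(-\Theta(\ln^2(1/\gamma)/\kappa)\big).$$

This is part (i) solved for $\varepsilon$. For comparison, giving a fraction $\gamma/\alpha$ of the seats to the Nash rule and the rest to AV bounds the impact only by $2\gamma/\alpha$. The optimal impact is smaller than every power of $\gamma$.

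If groups of all sizes must be protected at once, the relation becomes polynomial.

**Corollary 2.** *Let $0<\gamma\le1$. If a rule always gives every cohesive group $S$ satisfaction at least $\gamma\mu(S)$, then it admits a spoiler of impact greater than $17^{-8}\gamma^{12}$.*

The proof is at the end of Appendix A.

*Remark 5.1.* The divisible form of extended justified representation asks that every cohesive $S$ contain a voter of utility at least $\mu(S)$. It is implied by the core, since otherwise $S$ would gain by spending its share on its common party. Suppose we ask only for a voter of utility at least $\gamma\mu(S)$. Applying this to the $l$ worst-off members of $S$, for each $l$, gives $\operatorname{sat}(S,\mathbf p)\ge\gamma\mu(S)/2$. Hence no spoiler-proof rule approximates either axiom within any constant factor.

## 6 Spoiler Susceptibility

Under full proportionality, the worst-case impact is as large as (3.1) permits. The same elections witness this for all rules.

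**Theorem 2.** *For every integer $\ell\ge2$ there is a profile with $2\ell+1$ parties, in which each voter approves exactly two, and a party $c$ with the following property. Under every rule satisfying AFS, $c$ has payoff $\mu(A_c)\le4/\ell$, and every other party with a positive payoff loses all of it when $c$ withdraws. In particular, $\lambda_c^f\ge2-8/\ell$.*

*Sketch of Proof.* We extend the example of Section 2 to a long chain of parties, each sharing one bloc of voters with the next. If the bloc sizes are strictly log-convex, AFS forces one alternating set of parties when $c$ runs and the other when it does not. See Appendix B.

Finally, we drop proportionality and ask only for efficiency. We also consider *score ballots*, where each party $i$ is described by a vector $\mathbf a_i\in[0,1]^V$ and $u_v(\mathbf p)=\sum_ip_ia_{i,v}$. Withdrawal deletes that vector, and the axioms keep their meaning.

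**Theorem 3.** *Let $f$ be anonymous, neutral, efficient, and spoiler-proof.*

*(i) With approval ballots, if $f$ is also homogeneous, then only parties with the most approvals receive a positive payoff.*

*(ii) With score ballots, only parties with the highest total score receive a positive payoff.*

*In both cases, equal division among those parties satisfies all the assumptions.*

*Sketch of Proof.* Given a stronger party $a$ and a weaker party $b$, we add parties of intermediate strength. Symmetry and efficiency make them take everything from $b$. They are in turn dominated by a mixture of $a$ with a party that gets nothing, so $a$ takes all. See Appendix C.

## 7 Conclusions

The link between proportionality and the absence of spoilers found in [5] depends on the ballot. With approval ballots and no bound on the number of parties, spoiler-proofness permits no better guarantee than winner-take-all voting. Average fair share, in turn, forces spoilers of nearly maximal impact. Theorem 1 shows that limiting the field to $m$ parties and tolerating spoilers of impact $1/m$ give minorities the same protection, up to a constant in the exponent.

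We have not determined that constant, and a factor $\ln\ln M$ remains open at $\alpha=1/2$. Our bounds concern the worst case, and our positive results need divisible payoffs. Expected impact under probabilistic models of approval ballots remains to be studied, as does participatory budgeting with indivisible projects.

## Appendix

### A Proof of Theorem 1

#### A.1 The Upper Bound

**Lemma 1.** *Let $d\ge1$ and $B\ge2$ be integers, let $k=2^d$, and suppose that $B^{2k}\le M=\min\{m,1/\varepsilon\}$, where $M=\infty$ is allowed. Then*
$$\Gamma(\alpha,m,\varepsilon)\le\frac{d+1}B+\begin{cases}(2-1/\alpha)_++e^{-\kappa(k-1)}&\text{if }\alpha\ne1/2,\\ 1/k&\text{if }\alpha=1/2.\end{cases}$$

*Proof.* The function $\Gamma$ is nondecreasing in $\alpha$, and the bound is continuous at irrational $\alpha$. We may therefore assume that $\alpha$ is rational.

*Step 1: the election.* Put $a_0=\alpha$ and $b_0=1-\alpha$, and define
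$$\theta_j=\frac{a_j}{a_j+b_j},\qquad a_{j+1}=\theta_ja_j,\qquad b_{j+1}=(1-\theta_j)b_j.$$
Both sequences decrease, and by induction
$$a_j-b_j=2\alpha-1,\qquad \frac{a_j}{b_j}=\Big(\frac\alpha{1-\alpha}\Big)^{2^j}.\tag{A.1}$$

Let $P$ be the set of nodes of a tree of depth $d$ with root $o$, in which every node at level $j<d$ has $B^{2^j}$ children. Level $j$ contains $B^{2^j-1}$ nodes. Hence $|P|\le B^k\le m$, and there are at most $B^{k/2}\le B^{k-1}$ non-leaf nodes.

Generate a random ballot $(X_x)_{x\in P}\in\{0,1\}^P$ from the root downwards. Let $X_o=1$ with probability $\alpha$. Call a node $x$ *active* if $X_x=X_o$. For a node $x$ at level $j<d$:

- if $x$ is inactive, all its children copy $X_x$;
- if $x$ is active, its children receive fresh independent Bernoulli$(\theta_j)$ values.

Only an active node can have an active child. By induction, every node $x$ at level $j$ therefore satisfies
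$$\Pr(X_x=X_o=1)=a_j,\qquad\Pr(X_x=X_o=0)=b_j.\tag{A.2}$$

Let $P_x$ consist of a non-leaf node $x$ and its children. We claim that the variables $(X_y)_{y\in P_x}$ are exchangeable. Given that $x$ is inactive, they are all equal. Given that $x$ is active, (A.2) shows that $X_x$ is itself Bernoulli$(\theta_j)$, so they are independent and identically distributed. This proves the claim.

All probabilities are rational, so there is a finite profile $\mathbf A$ whose ballots have exactly this distribution. The group $S=A_o$ is cohesive and has $\mu(S)=\alpha$. By (A.2), every leaf has overlap $a_d/\alpha$ with $S$.

*Step 2: symmetrization.* Let $f$ be $\varepsilon$-spoiler-proof. Consider all profiles on this electorate whose parties form a subset of $P$. A pair $\sigma$ of permutations, one of $V$ and one of $P$, acts on these profiles and on their payoff vectors. Let $\bar f$ be the average of $\sigma^{-1}\circ f\circ\sigma$ over all such pairs.

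The rule $\bar f$ commutes with every $\sigma$. It is $\varepsilon$-spoiler-proof on these profiles, by convexity of (3.1). Since satisfaction is linear in the allocation,
$$G_f(\alpha,m)\le\operatorname{sat}(S,\bar f(\mathbf A)).$$

*Step 3: the leaves take almost everything.* Let $x$ be at level $j<d$, and restrict $\mathbf A$ to $P_x$. By exchangeability, every permutation of $P_x$ can be undone by a permutation of the voters. Thus $\bar f$ divides the payoff equally in this election, and $x$ gets less than $B^{-2^j}$.

This election is reached from $\mathbf A$ by fewer than $B^k$ withdrawals. Each lowers the payoff of $x$ by at most $\varepsilon/2$. Consequently,
$$\bar f_x(\mathbf A)\le B^{-2^j}+\varepsilon B^k/2.$$
Since $\varepsilon\le B^{-2k}$, the non-leaf nodes together receive at most
$$\frac dB+\frac{\varepsilon B^{2k-1}}2\le\frac{d+1}B.$$
It follows that $G_f(\alpha,m)\le(d+1)/B+a_d/\alpha$.

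*Step 4: the overlap of a leaf.* We apply (A.1).

- If $\alpha<1/2$, then $a_d=e^{-\kappa k}b_d\le e^{-\kappa k}(1-\alpha)$, so $a_d/\alpha\le e^{-\kappa(k-1)}$.
- If $\alpha>1/2$, then $b_d=e^{-\kappa k}a_d\le e^{-\kappa k}\alpha$, so $a_d/\alpha=(2\alpha-1+b_d)/\alpha\le2-1/\alpha+e^{-\kappa k}$.
- If $\alpha=1/2$, then every $\theta_j$ equals $1/2$, so $a_d/\alpha=1/k$. ∎

#### A.2 The Guarantee of a Jury

**Lemma 2.** *Fix $\alpha\le1/2$. There is a choice of $r=r(\alpha,m)$ such that, as $m\to\infty$,*
$$G_{J_r}(\alpha,m)\ge\begin{cases}e^{-(2+o(1))\sqrt{\kappa\ln m}}&\text{if }\alpha<1/2,\\ \Omega(1/\ln m)&\text{if }\alpha=1/2.\end{cases}$$

*Proof.* Let $1\le s\le r$ be integers, let $Y\sim\operatorname{Bin}(r,\alpha)$, and put $\delta=\frac{s}{er}(2m)^{-1/s}$. We first show that
$$G_{J_r}(\alpha,m)\ge\frac\delta2\,\Pr(2Y-r\ge s).\tag{A.3}$$

Let $S\subseteq A_i$ with $\mu(S)\ge\alpha$. Let $I\subseteq\{1,\dots,r\}$ be the set of draws that land in $S$. The event $2|I|-r\ge s$ has probability at least $\Pr(2Y-r\ge s)$. Condition on any value of $I$ in this event. The jurors indexed by $I$ are then independent and uniform in $S$.

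Party $i$ has at least $|I|$ jury approvals, and hence so does the winner. At most $r-|I|$ of the winner's approvals come from outside $I$. So at least $2|I|-r\ge s$ come from $I$.

A fixed party with overlap below $\delta$ gets $s$ or more approvals from $I$ with probability at most
$$\binom rs\delta^s\le\Big(\frac{er\delta}s\Big)^s=\frac1{2m}.$$
By the union bound, the winner has overlap at least $\delta$ with conditional probability at least $1/2$. The satisfaction of $S$ is the expected overlap of the winner, so (A.3) follows.

For $\alpha<1/2$, take
$$s=\big\lceil\sqrt{(\ln m)/\kappa}\,\big\rceil,\qquad r=\Big\lceil\frac s{1-2\alpha}\Big\rceil,\qquad y=\Big\lceil\frac{r+s}2\Big\rceil.$$
Then $y/r\to1-\alpha$, and Stirling's formula gives
$$-\frac1r\ln\Pr(Y=y)\to(1-\alpha)\ln\frac{1-\alpha}\alpha+\alpha\ln\frac\alpha{1-\alpha}=(1-2\alpha)\kappa.$$
Hence $\Pr(2Y-r\ge s)\ge e^{-(1+o(1))\kappa s}$. Also $\delta=e^{-(1+o(1))\sqrt{\kappa\ln m}}$. Substituting into (A.3) proves the first bound.

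For $\alpha=1/2$, take $s=\lceil\ln 2m\rceil$ and $r=s^2$. Then $\delta\ge1/(e^2s)$. By the central limit theorem, $\Pr(2Y-r\ge s)$ tends to a positive constant. ∎

#### A.3 Arbitrarily Many Parties

Fix $\alpha\le1/2$ and $\varepsilon\in(0,1]$, and put
$$\tau=\alpha^2/2,\qquad q=\lceil2/\alpha\rceil,\qquad D=\lceil9q/\varepsilon^2\rceil.$$
Call party $j$ an *ally* of a group $S$ if $\mu(A_j\cap S)\ge\tau$. Let $z_i(\mathbf A)$ be the least number of allies of a group $S\subseteq A_i$ with $\mu(S)\ge\alpha$. Set $z_i(\mathbf A)=\infty$ if there is no such group. For distinct parties $i$ and $c$,
$$z_i(\mathbf A)-1\le z_i(\mathbf A_{-c})\le z_i(\mathbf A).\tag{A.4}$$

**Lemma 3.** *In every profile, at most $qD$ parties satisfy $z_i\le D$.*

*Proof.* For each such party $i$, choose a group $S_i$ attaining $z_i$. Join distinct $i$ and $j$ by an edge if $\mu(S_i\cap S_j)\ge\tau$. Party $i$ and all its neighbours are allies of $S_i$, so closed neighbourhoods have at most $D$ elements.

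If there were more than $qD$ vertices, greedy selection would find an independent set $Q$ of size $q$. Put $w=\sum_{i\in Q}\mu(S_i)$, so that $w\ge q\alpha\ge2$. The Cauchy–Schwarz inequality gives
$$w^2\le\sum_{i,j\in Q}\mu(S_i\cap S_j)\le w+q(q-1)\tau.$$
But $w^2-w\ge w^2/2\ge q^2\tau$, a contradiction. ∎

**Rule 4 (Two-Tier Rule).** Fix a jury size $r$. Let $F=(F^1+F^2)/2$, where each tier is the expected outcome of a random procedure.

- *Tier $F^1$.* Mark each party $i$ independently with probability $\cos^2\varphi_i$, where $\varphi_i=\frac\pi2\min\{1,z_i/D\}$. Apply $J_r$ to the marked parties. If none is marked, apply $J_r$ to all parties.
- *Tier $F^2$.* Mark each party independently with probability $2/D$. Apply the Nash rule to the marked parties. If none is marked, divide the payoff equally among all parties.

This rule is anonymous and neutral.

**Lemma 4.** *The rule $F$ is $\varepsilon$-spoiler-proof, and*
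$$G_F(\alpha,\infty)\ge\tfrac14\min\{\tau^2,\ G_{J_r}(\alpha,qD)\}.$$

*Proof.* *Impact in the first tier.* Let $c$ withdraw, and first keep the marks of the other parties fixed. The procedure selects the top of an order that places marked parties first and otherwise follows the jury. With the marks fixed, therefore, no remaining party loses anything.

Let $\nu$ and $\nu'$ be the distributions of the marked subset of $P\setminus\{c\}$ before and after the withdrawal. By the previous paragraph, the total loss of the remaining parties is at most the total variation distance between $\nu$ and $\nu'$.

Write $\varphi_i'$ for the new angles. Independence of the marks gives
$$\beta:=\sum_R\sqrt{\nu(R)\nu'(R)}=\prod_{i\ne c}\cos(\varphi_i-\varphi_i').$$
Factoring $\nu-\nu'=(\sqrt\nu-\sqrt{\nu'})(\sqrt\nu+\sqrt{\nu'})$ and applying the Cauchy–Schwarz inequality, we obtain
$$d_{TV}(\nu,\nu')^2\le1-\beta^2\le\sum_{i\ne c}\sin^2(\varphi_i-\varphi_i').$$
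By (A.4), an angle changes only if $z_i(\mathbf A)\le D$, and then by at most $\pi/(2D)$. By Lemma 3, the last sum is at most $\pi^2q/(4D)$. Thus the impact of $c$ under $F^1$ is at most $\pi\sqrt{q/D}$.

*Impact in the second tier.* Use the same marks before and after the withdrawal. Suppose $c$ is unmarked. If some party is marked, the outcome does not change. If none is, the equal shares increase. So losses occur only when $c$ is marked, and the impact of $c$ under $F^2$ is at most $4/D$.

By convexity, the impact of $c$ under $F$ is at most
$$\frac\pi2\sqrt{\frac qD}+\frac2D\le\frac{\pi\varepsilon}6+\frac{2\varepsilon^2}{9q}\le\varepsilon.$$

*Guarantee.* Let $S\subseteq A_i$ with $\mu(S)\ge\alpha$.

Suppose first that $z_i\le D/2$. Then $i$ is marked in the first tier with probability at least $1/2$. By Lemma 3, at most $qD$ parties are ever marked in that tier. Hence
$$\operatorname{sat}(S,F^1(\mathbf A))\ge\tfrac12G_{J_r}(\alpha,qD).$$

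Suppose instead that $z_i>D/2$. Then $S$ has more than $D/2$ allies. In the second tier, some ally $j$ is marked with probability at least $1-(1-2/D)^{D/2}>1/2$. In that event, AFS gives the group $S\cap A_j$ satisfaction at least $\tau$. This group makes up at least a fraction $\tau$ of $S$, so
$$\operatorname{sat}(S,F^2(\mathbf A))\ge\tfrac12\tau^2.$$

Each tier has weight $1/2$, which completes the proof. ∎

#### A.4 Completion of the Proof

*Upper bounds.* If $m=\infty$ and $\varepsilon=0$, Lemma 1 applies to all $B$ and $d$. Letting $B\to\infty$ and then $d\to\infty$ gives $\Gamma(\alpha,\infty,0)\le(2-1/\alpha)_+$.

Now let $L=\ln M$ be finite and large. If $\alpha\ne1/2$, choose a power of two $k$ with
$$\tfrac12\sqrt{L/\kappa}\le k<\sqrt{L/\kappa},$$
and let $B=\lfloor e^{L/(2k)}\rfloor$. Then $B^{2k}\le M$ and $B\ge\frac12e^{\sqrt{\kappa L}/2}$. Lemma 1 gives
$$\Gamma-(2-1/\alpha)_+\le\big(e^\kappa+2(d+1)\big)e^{-\sqrt{\kappa L}/2}.$$
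Since $d=O(\ln L)$ for fixed $\alpha$, the right side is at most $e^{-\sqrt{\kappa L}/3}$ for large $L$.

If $\alpha=1/2$, take $B=\lceil L\rceil$, and let $k$ be the largest power of two not exceeding $L/(2\ln B)$. Lemma 1 gives $\Gamma=O((\ln L)/L)$.

*Lower bounds.* Let $S$ be cohesive with $\mu(S)\ge\alpha$. Every AV winner has at least $|S|$ supporters, of whom at least $2|S|-n$ belong to $S$. Its overlap with $S$ is therefore at least $(2-1/\alpha)_+$. This proves the first assertion of the theorem and the lower bound in (iii).

Let $\alpha\le1/2$. If $M=m$, the lower bounds in (i) and (ii) follow from Lemma 2. If $M=1/\varepsilon$, apply Lemma 4 with $r=r(\alpha,qD)$. For fixed $\alpha$, the number $\tau$ is constant and $\ln(qD)=(2+o(1))L$. The guarantee is thus at least $e^{-(2\sqrt2+o(1))\sqrt{\kappa L}}$ for $\alpha<1/2$, and $\Omega(1/L)$ for $\alpha=1/2$. Since $2\sqrt2<3$, the theorem follows. ∎

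*Proof of Corollary 2.* Apply Lemma 1 with
$$\alpha=\sqrt\gamma/4,\qquad d=2,\qquad B=\lceil4/(\gamma\alpha)\rceil\le17\gamma^{-3/2},\qquad\varepsilon=B^{-8},\qquad m=\infty.$$
Since $e^{-\kappa}=\alpha/(1-\alpha)\le4\alpha/3$, we get
$$\Gamma(\alpha,\infty,B^{-8})\le\tfrac34\gamma\alpha+\tfrac4{27}\gamma\alpha<\gamma\alpha.$$
So the rule is not $B^{-8}$-spoiler-proof, and $B^{-8}\ge17^{-8}\gamma^{12}$. ∎

### B Proof of Theorem 2

**Lemma 5.** *Let $Q\subseteq P$ be such that the sets $A_j$, $j\in Q$, are nonempty and partition $V$. Define*
$$\omega_i=\sum_{j\in Q}\frac{|A_i\cap A_j|}{|A_j|},$$
*and suppose that $\omega_i<1$ for every $i\notin Q$. If $\operatorname{sat}(A_j,\mathbf p)\ge\mu(A_j)$ for all $j\in Q$, then $p_j=\mu(A_j)$ for $j\in Q$, and all other payoffs vanish.*

*Proof.* We have $\omega_i=1$ for $i\in Q$. Therefore
$$1=\sum_{j\in Q}\mu(A_j)\le\sum_{j\in Q}\operatorname{sat}(A_j,\mathbf p)=\sum_{i\in P}p_i\omega_i\le1.$$
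Equality holds throughout. So $\mathbf p$ is supported on $Q$, and $p_j=\operatorname{sat}(A_j,\mathbf p)=\mu(A_j)$ for $j\in Q$. ∎

*Proof of Theorem 2.* Let $W=(4\ell)!$. Take disjoint blocs of voters $V_0,\dots,V_{2\ell}$ of sizes
$$w_0=W/\ell,\qquad w_j=W/(2\ell+j)\quad(1\le j\le2\ell).$$
The parties are:

- $e_j$, approved by $V_j\cup V_{j+1}$, for $1\le j\le2\ell-1$;
- $c$, approved by $V_0\cup V_1\cup V_{2\ell}$;
- $o$, approved by $V_0$.

Each voter approves exactly two parties. Since $n\ge W/2$ and $|A_c|\le2W/\ell$, we have $\mu(A_c)\le4/\ell$.

The ratios $\rho_j=w_{j+1}/w_j$, $j\ge1$, strictly increase. Hence, for $2\le j\le2\ell-2$,
$$\frac{w_j}{w_{j-1}+w_j}+\frac{w_{j+1}}{w_{j+1}+w_{j+2}}=\frac{\rho_{j-1}}{1+\rho_{j-1}}+\frac1{1+\rho_{j+1}}<1.\tag{B.1}$$

In the election without $c$, let $Q'=\{o\}\cup\{e_j:j\text{ odd}\}$. The supporters of these parties partition $V$. The other parties are the $e_j$ with $j$ even, and (B.1) says that $\omega_{e_j}<1$ for them. By Lemma 5, AFS gives the whole payoff to $Q'$.

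In the full election, let $Q=\{c\}\cup\{e_j:j\text{ even}\}$. Again the supporters partition $V$. Clearly $\omega_o<1$, and (B.1) covers the odd $j$ with $3\le j\le2\ell-3$. For the two remaining parties, note that $w_i<2w_j$ and $w_0>2w_j$ for all $i,j\ge1$. Thus
$$\omega_{e_1}=\frac{w_1}{w_0+w_1+w_{2\ell}}+\frac{w_2}{w_2+w_3}<\frac13+\frac23,$$
and the same estimate holds for $e_{2\ell-1}$. By Lemma 5, AFS gives the whole payoff to $Q$, with $c$ receiving $\mu(A_c)$.

The sets $Q$ and $Q'$ are disjoint, so $\lambda_c^f=2(1-\mu(A_c))\ge2-8/\ell$. ∎

### C Proof of Theorem 3

We use three observations. The first two follow from spoiler-proofness.

(a) A party with payoff zero keeps payoff zero when parties are added.

(b) A set of parties that holds the whole payoff keeps it when parties outside the set withdraw.

(c) Suppose all parties in a set $\mathcal D$ have equal payoffs, and equal division on $\mathcal D$ is Pareto dominated by some allocation. Then these payoffs are zero. Otherwise, reassigning their total according to the dominating allocation would contradict efficiency.

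Let party $a$ have a strictly higher total than party $b$. It suffices to find an election containing both in which $a$ receives everything. By (b), party $b$ then gets zero against $a$ alone. By (a), it gets zero in every election that contains both.

*Approval ballots.* Let $U$ be the symmetric difference of $A_a$ and $A_b$. Put $h=|U|$ and $y=|A_b\setminus A_a|$, so that $h\ge2y+1$. With $q=4h$ and $s=4y+1$, we have
$$\frac yh<\frac sq<\frac12.$$
By homogeneity, we may replace the electorate by $[q]\times V$, where $[q]=\{1,\dots,q\}$.

Every party below is approved by all copies of voters in $A_a\cap A_b$, and by no copy of a voter outside $A_a\cup A_b$. So we need only specify its supporters in $[q]\times U$.

- The family $\mathcal B$ has one party with supporters $[q]\times T$ for each $T\subseteq U$ with $|T|=y$. One of these is $b$.
- The family $\mathcal D$ has one party with supporters $I\times U$ for each $I\subseteq[q]$ with $|I|=s$.

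A voter in $[q]\times U$ gets utility $y/h$ from equal division on $\mathcal B$, utility $s/q$ from equal division on $\mathcal D$, and utility $1/2$ from equal division on $\{a,b\}$. All other voters are indifferent.

In the election $\mathcal B\cup\mathcal D$, permutations of $U$ fix each party of $\mathcal D$ and act transitively on $\mathcal B$. By anonymity and neutrality, the parties of $\mathcal B$ have equal payoffs. By (c), these payoffs are zero. By (b), party $b$ gets zero in $\mathcal D\cup\{b\}$, and by (a), it gets zero in $\mathcal D\cup\{a,b\}$.

In this last election, permutations of $[q]$ fix $a$ and $b$ and act transitively on $\mathcal D$. By (c), the parties of $\mathcal D$ get zero as well. Thus $a$ receives everything.

*Score ballots.* Identify parties with their score vectors, and write $\bar x$ for the mean coordinate of $x$. Choose $t$ and $t'$ with $\bar b<t<t'<\bar a$. Let $c=t\mathbf 1$ be a party that every voter scores $t$.

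Let $x$ be any party with $\bar x<t$. Consider the election consisting of $c$ and one party for each distinct rearrangement of $x$. The rearrangements have equal payoffs, and equal division among them gives every voter $\bar x<t$. By (c), party $c$ receives everything. By (b) and (a), party $x$ gets zero in every election that contains $c$.

Now let $b'=t\mathbf 1-\eta(a-t'\mathbf 1)$. Since $0<t<1$, this vector lies in $[0,1]^V$ for small $\eta>0$. Its mean is below $t$, so both $b$ and $b'$ get zero in the election $\{a,b,b',c\}$. Moreover,
$$\frac{b'+\eta a}{1+\eta}=\frac{t+\eta t'}{1+\eta}\,\mathbf 1$$
strictly dominates $c$. So $c$ gets zero too, and $a$ receives everything.

*Converse.* Equal division among the parties with the highest total is anonymous, neutral, and homogeneous. It maximizes total utility, so it is efficient. It is spoiler-proof by the random-order argument of Section 4. ∎

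## References

[1] H. Aziz, A. Bogomolnaia, and H. Moulin. Fair mixing: the case of dichotomous preferences. *ACM EC*, 2019.

[2] H. Aziz, P. Lederer, and J. Vollen. Approximate strategyproofness in approval-based budget division. arXiv:2605.11736, 2026.

[3] H. D. Block and J. Marschak. Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*. Stanford University Press, 1960.

[4] A. Bogomolnaia, H. Moulin, and R. Stong. Collective choice under dichotomous preferences. *Journal of Economic Theory* 122, 2005.

[5] D. Boratyn, W. Słomczyński, D. Stolicki, and S. Szufa. Spoiler susceptibility in party elections. arXiv:2202.05115.

[6] F. Brandl, F. Brandt, D. Peters, and C. Stricker. Distribution rules under dichotomous preferences: two out of three ain't bad. *ACM EC*, 2021.

[7] F. Brandl and D. Peters. Approval voting under dichotomous preferences: a catalogue of characterizations. *Journal of Economic Theory* 205, 2022.

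[8] M. Brill, P. Gölz, D. Peters, U. Schmidt-Kraepelin, and K. Wilker. Approval-based apportionment. arXiv:1911.08365.

[9] T. Delemazure, T. Demeulemeester, M. Eberl, J. Israel, and P. Lederer. Strategyproofness and proportionality in party-approval multiwinner elections. arXiv:2211.13567.

[10] J. Fox and B. Sudakov. Dependent random choice. *Random Structures & Algorithms* 38, 2011.

[11] P. Gölz and H. Yaghoubizade. Approval-based apportionment: like portioning, approximately like committee voting. arXiv:2608.27605, 2026.

[12] N. Immorlica, M. Mahdian, and V. Mirrokni. Limitations of cross-monotonic cost-sharing schemes. *ACM Transactions on Algorithms* 4, 2008.

[13] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing* 40, 2011.

[14] Y. Oh and D. Peters. Candidate resignation monotonicity in approval-based committee elections. Preprint. (Cited from memory; not used in any proof.)

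[15] P. K. Pattanaik and B. Peleg. Distribution of power under stochastic social choice rules. *Econometrica* 54, 1986.
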